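# Cycles of Newton's method for generalized equations between the convergence ball and the uniqueness ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic orbits of Newton's method for $0\in F(x)+T(x)$ in a real Hilbert space of dimension at least two. Here $T$ is maximal monotone, and the symmetric part of $F'$ at a solution is positive and invertible. Under the center or the radius Lipschitz condition with a nondecreasing $L$-average, we determine for every $p\ge2$ the largest ball about the solution that is guaranteed to contain no cycle of period $p$. For even $p$ it is the convergence ball. For odd $p$ it is strictly larger, and its radius solves an equation that gives the uniqueness radius at $p=1$ and the convergence radius as $p\to\infty$. Under the classical Lipschitz condition with constant $L$, the exact radius for period three is $2/(\sqrt7L)$, and we give two-sided bounds for the larger odd periods.

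*2020 Mathematics Subject Classification.* 65J15, 47H05, 49J40, 37C25.

*Key words and phrases.* Newton's method, generalized equation, periodic orbit, convergence ball, uniqueness ball.

## 1. Introduction

The local theory of Newton's method attaches two balls to a solution: one from which the method converges, and one in which there is no other solution. For equations with a Lipschitz derivative, the optimal convergence radius goes back to Rall [6] and to Traub and Woźniakowski [8]. X. H. Wang [11] found both optimal radii in Banach spaces under Lipschitz conditions with $L$-average, and Ferreira [3] developed the theory in terms of majorant functions.

Let $H$ be a real Hilbert space, $F:H\to H$ a Fréchet differentiable map and $T:H\rightrightarrows H$ a maximal monotone operator. The generalized equation

$$0\in F(x)+T(x)\tag{1.1}$$

includes variational inequalities and the optimality conditions of convexly constrained minimization. Newton's method for (1.1) is

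$$0\in F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1}).\tag{1.2}$$

Uko [9] analyzed (1.2) under the classical Lipschitz condition. Under $L$-average conditions, J. Wang [10] obtained a convergence radius $\bar r$ and a uniqueness radius $\hat r$, whose largest admissible values satisfy

$$\int_0^{\bar r}L(u)\Big(1+\frac u{\bar r}\Big)du=1,\qquad \int_0^{\hat r}L(u)\Big(1-\frac u{\hat r}\Big)du=1.\tag{1.3}$$

Silva [7] gave a majorant version, including the optimality of the convergence radius.

Both radii in (1.3) concern periodic orbits. The convergence ball cannot be enlarged because of a cycle of period two. The uniqueness ball cannot be enlarged because of a second solution, which is a cycle of period one. This suggests the question of the present paper: *how large must a ball about the solution be before it can contain a cycle of period $p$?*

We answer it for $\dim H\ge2$ under each of the two $L$-average conditions of [10]. Under the radius Lipschitz condition, every even period becomes possible as soon as the radius exceeds $\bar r$. An odd period $p\ge3$ becomes possible exactly when the radius exceeds the root $r$ of

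$$\int_0^{r}L(u)\,\Big|1+\frac ur\,e^{i\pi/p}\Big|\,du=1.\tag{1.4}$$

The two equations in (1.3) are the cases $p=\infty$ and $p=1$ of (1.4). The cycles that show optimality attract open sets of initial points.

Under the stronger classical Lipschitz condition, we obtain the exact radii for all even periods and for period three. For odd $p\ge5$ we obtain only bounds, which show that the excess over $\bar r$ has order $p^{-2}$. The inner product is essential to these results: in the Banach space setting of [11], period three already occurs at distance $\bar r$.

Cycles of Newton's method have been studied extensively in one variable; see [1, 2] and the references there. Cycles on roots of unity were used by Goujaud, Taylor and Dieuleveut [4] as counterexamples for the heavy-ball method, and Liu et al. [5] use cycles to bound the initialization radius of that method. For Newton's method under the conditions considered here, we know of no earlier determination of the radius for any period $p\ge3$.

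Section 2 introduces the conditions and the radii. Section 3 shows that a nonconvergent Newton sequence near the solution must nearly alternate in direction, and deduces the exclusion of odd cycles. Section 4 constructs cycles and proves the main result, Theorem 4.3. Section 5 treats special cases.

## 2. Notions and preliminaries

We write $\mathbf B(x,r)$ for the open ball, and $\widehat A=\frac12(A+A^*)$ for a bounded linear operator $A$. We call a solution $x^*$ of (1.1) *regular* if $\widehat{F'(x^*)}$ is positive and invertible. In that case we put $\beta=\|\widehat{F'(x^*)}^{-1}\|$, and [10, Lemma 2.2] gives

$$\beta\langle F'(x^*)v,v\rangle\ge\|v\|^2\quad\text{for each }v\in H.\tag{2.1}$$

Throughout, $0<R\le\infty$ and $L:[0,R)\to[0,\infty)$ is nondecreasing with $\int_0^RL(u)\,du\ge1$. Set $\omega(t)=\int_0^tL(u)\,du$, and define $r_0$ by $\omega(r_0)=1$. All radii of balls are finite.

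**Definition 2.1.** Let $x^*$ be a regular solution and let $0<r\le R$. Each of the following conditions on $\mathbf B(x^*,r)$ is required for all $x,x'$ in that ball and all $\tau\in[0,1]$.

(C1) The *center Lipschitz condition with $L$-average*:
$$\beta\|F'(x)-F'(x^*)\|\le\omega(\|x-x^*\|).$$

(C2) The *radius Lipschitz condition with $L$-average*:
$$\beta\|F'(x)-F'(x^*+\tau(x-x^*))\|\le\int_{\tau\|x-x^*\|}^{\|x-x^*\|}L(u)\,du.$$

(C3) The *classical Lipschitz condition*, for which $L$ is a positive constant and $R=\infty$:
$$\beta\|F'(x)-F'(x')\|\le L\|x-x'\|.$$

Clearly (C3) implies (C2), and (C2) implies (C1). Under (C1), inequality (2.1) shows that $F'(x)$ is coercive when $\|x-x^*\|<\min\{r,r_0\}$. The step (1.2) from such a point therefore has exactly one solution [9, Lemma 2.2].

**Definition 2.2.** A *$p$-cycle* consists of $p$ distinct points $x_0,\dots,x_{p-1}$, different from $x^*$, that satisfy (1.2) for $0\le k<p$ with $x_p=x_0$. It is *absorbing* if the Newton step sends a whole neighborhood of each $x_k$ to $x_{k+1}$.

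For fixed $H$ and $L$, let $\mathcal R_j(p)$ be the supremum of the radii $r\le R$ with the following property: whenever $x^*$ is a regular solution of a problem (1.1) and (C$j$) holds on $\mathbf B(x^*,r)$, this ball contains no $p$-cycle.

For $x,y\ne x^*$, let $\delta(x,y)\in[0,\pi]$ be the angle between $x-x^*$ and $x^*-y$. We call it the *defect* of the pair. It vanishes when $x$ and $y$ lie on opposite rays from $x^*$.

For $q>0$, $0\le t\le1$ and $0\le\delta\le\pi$, we associate a kernel with each condition:

$$
\begin{aligned}
K_1(q,t,\delta)&=|1+qe^{i\delta}|+q(1-t),\\
K_2(q,t,\delta)&=|1+qte^{i\delta}|,\\
K_3(q,t,\delta)&=|1+\tfrac q2e^{i\delta}|.
\end{aligned}
$$

For $0<a\le r_0$, put

$$\Psi_j(a,q,\delta)=\int_0^aL(u)K_j(q,u/a,\delta)\,du=a\int_0^1L(at)K_j(q,t,\delta)\,dt.$$

Since $L$ is nondecreasing,

$$\Psi_j(a,q,\delta)\le\frac ar\,\Psi_j(r,q,\delta)\quad\text{for }0<a\le r\le r_0.\tag{2.2}$$

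**Lemma 2.3.** *Let $K$ be one of the three kernels, and restrict $\delta$ to $[0,\pi/2]$. Then:*

(i) *$K$ is nondecreasing in $q$ and nonincreasing in $\delta$, and $K(q,t,\delta)\le\max\{1,q\}K(1,t,\delta)$.*

(ii) *$K(1,t,\cdot)$ is concave, and its derivative is negative when $t>0$ and $\delta>0$.*

(iii) *$K(1,t,\delta)\ge\cos(\delta/2)\,K(1,t,0)$.*

(iv) *$K(2/\sqrt3,t,\pi/2)\le K(1,t,\pi/3)$.*

*Proof.* For $s\ge0$ we have $|1+se^{i\delta}|^2=1+2s\cos\delta+s^2$. On $[0,\pi/2]$ the cosine is nonnegative, decreasing and concave. This gives (i) and (ii), since the square root of a positive concave function is concave.

Taking the real part of $e^{-i\delta/2}(1+se^{i\delta})$ gives $|1+se^{i\delta}|\ge(1+s)\cos(\delta/2)$, and hence (iii).

For $K_2$ and $K_3$, assertion (iv) follows from $1+\frac43s^2\le1+s+s^2$ for $s\in[0,1]$. For $K_1$, it follows from $\sqrt{7/3}+2/\sqrt3-1<\sqrt3$. □

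**Lemma 2.4.** *For $0\le\theta\le\pi/2$, the equation*

$$\Psi_j(r,1,\theta)=1\tag{2.3}$$

*has a unique root $r=\rho_j(\theta)$ in $(0,r_0)$. The function $\rho_j$ is strictly increasing, and*

$$\rho_j(\theta)\le\frac{\rho_j(0)}{\cos(\theta/2)}.\tag{2.4}$$

*Proof.* The left side of (2.3) is continuous in $r$ and tends to $0$ as $r\to0$. By (2.2), it is strictly increasing where it is positive. It exceeds $1$ at $r_0$, because $K_j(1,t,\theta)>1$ for $t>0$. Thus the root exists and is unique, and it increases strictly with $\theta$ by Lemma 2.3(ii). Finally, (2.2) and Lemma 2.3(iii) give

$$1=\Psi_j(\rho_j(0),1,0)\le\frac{\rho_j(0)}{\rho_j(\theta)}\Psi_j(\rho_j(\theta),1,0)\le\frac{\rho_j(0)}{\rho_j(\theta)\cos(\theta/2)}.\qquad\square$$

In particular, $\rho_2(0)=\bar r$, and $\rho_2(\pi/p)$ is the root of (1.4).

## 3. Balls free of odd cycles

Like [10], we start from the monotonicity of $T$. The difference is that our estimate retains the angle between successive errors.

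**Lemma 3.1.** *Let $x^*$ be a regular solution, and suppose that* (C$j$) *holds on $\mathbf B(x^*,r)$ with $r\le r_0$. Let $y$ be the Newton iterate of $x\in\mathbf B(x^*,r)$, and put $a=\|x-x^*\|$ and $b=\|y-x^*\|$. If $b>0$, then $a>0$ and*

$$1\le\Psi_j(a,a/b,\delta'),\qquad\text{where }\delta'=\min\{\delta(x,y),\pi/2\}.\tag{3.1}$$

*Proof.* Translate so that $x^*=0$, and set $G(z)=\beta[F(z)-F(0)-F'(0)z]$. We have $-F(0)\in T(0)$ and $-F(x)-F'(x)(y-x)\in T(y)$. By monotonicity,

$$\langle F(x)-F(0)+F'(x)(y-x),y\rangle\le0.$$

Multiplying by $\beta$ and using (2.1), we obtain

$$b^2\le\langle G'(x)(x-y)-G(x),\,y\rangle.\tag{3.2}$$

In particular $a>0$. Put $v=x/a$. For $u\ge0$,

$$\|uv-y\|=|b+ue^{i\delta(x,y)}|\le|b+ue^{i\delta'}|.\tag{3.3}$$

*Case $j=1$.* Here $\|G'(x)\|\le\omega(a)$ and $\|G(x)\|\le\int_0^a\omega(u)\,du=\int_0^aL(u)(a-u)\,du$. Hence (3.2) yields

$$b\le\int_0^aL(u)\big(\|x-y\|+a-u\big)\,du.$$

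Using (3.3) and dividing by $b$, we get (3.1).

*Case $j=2$.* Let $\varphi(u)=G'(uv)(uv-y)-G(uv)$. For $0\le u<u'\le a$,

$$
\begin{aligned}
\varphi(u')-\varphi(u)={}&[G'(u'v)-G'(uv)](u'v-y)\\
&-[G(u'v)-G(uv)-(u'-u)G'(uv)v].
\end{aligned}
$$

By (C2), the norm of this vector is at most $(\|u'v-y\|+u'-u)(\omega(u')-\omega(u))$. Sum over a partition of $[0,a]$ and let its mesh tend to zero. Since $\varphi(0)=0$, it follows from (3.2) that

$$b\le\|\varphi(a)\|\le\int_0^aL(u)\|uv-y\|\,du.\tag{3.4}$$

Together with (3.3), this gives (3.1).

*Case $j=3$.* The function $g(z)=\langle G(z),y\rangle/(Lb)$ has a $1$-Lipschitz gradient on the ball, and $g(0)=0$, $\nabla g(0)=0$. Put $w=\nabla g(x)$. Then $\|w\|\le a$, so $z=(x-w)/2$ lies in the ball. Taylor's estimates at $0$ and at $x$ give

$$-\tfrac12\|z\|^2\le g(z)\le g(x)+\langle w,z-x\rangle+\tfrac12\|z-x\|^2.$$

Rearranging, we obtain the standard two-point inequality (cf. Wells [12])

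$$g(x)\ge\tfrac12\langle w,x\rangle-\tfrac14(a^2-\|w\|^2).$$

Let $m=|b+\frac a2e^{i\delta'}|$. Then $m\ge\|x/2-y\|$ by (3.3), and $m\ge a/2$ because $\delta'\le\pi/2$. By (3.2),

$$\frac bL\le\langle w,x-y\rangle-g(x)\le m\|w\|+\tfrac14(a^2-\|w\|^2)\le ma.$$

The last step holds because $s\mapsto ms-s^2/4$ is nondecreasing on $[0,a]$. This proves (3.1). □

The next theorem describes every Newton sequence that stays in the ball, whether periodic or not.

**Theorem 3.2.** *Let $j\in\{1,2,3\}$, $0<\theta\le\pi/3$ and $r\le\rho_j(\theta)$. Let $x^*$ be a regular solution, and suppose that* (C$j$) *holds on $\mathbf B(x^*,r)$. Then a Newton sequence $\{x_k\}$ contained in this ball either converges Q-quadratically to $x^*$, or satisfies $\|x_k-x^*\|\ge\rho_j(0)$ for all $k$ and*

$$\sum_{k=0}^{n-1}\delta(x_k,x_{k+1})<n\theta+\frac1c\log\frac{\|x_n-x^*\|}{\|x_0-x^*\|}\quad\text{for each }n\ge1.\tag{3.5}$$

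*Here $c>0$ depends only on $j$, $L$ and $\theta$. In the second case, the upper limit of the average defect is at most $\theta$.*

*Proof.* We drop the index $j$ and write $a_k=\|x_k-x^*\|$.

Suppose first that $a_k<\rho(0)$ for some $k$. If $a_{k+1}>0$, then Lemma 3.1, Lemma 2.3(i) and (2.2) give

$$1\le\frac{a_k}{\rho(0)}\max\Big\{1,\frac{a_k}{a_{k+1}}\Big\}.$$

Hence $a_{k+1}\le a_k^2/\rho(0)$, and this also holds if $a_{k+1}=0$. Quadratic convergence follows by induction.

Now suppose that $a_k\ge\rho(0)$ for all $k$. Put

$$q_k=\frac{a_k}{a_{k+1}},\qquad\delta_k=\delta(x_k,x_{k+1}),\qquad\psi(\delta)=\Psi(\rho(\theta),1,\delta).$$

By Lemma 2.3(ii), $\psi$ is concave and decreasing on $[0,\pi/2]$. Moreover $\psi(\theta)=1$ and $c:=-\psi'(\theta)>0$. By (2.4), $q_k\le\rho(\theta)/\rho(0)\le2/\sqrt3$. Lemma 3.1 and (2.2) give

$$1\le\frac{a_k}{\rho(\theta)}\,\Psi\big(\rho(\theta),q_k,\min\{\delta_k,\pi/2\}\big).\tag{3.6}$$

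If $\delta_k\ge\pi/2$, then Lemma 2.3(i) and (iv) bound the right side by $a_k\psi(\pi/3)/\rho(\theta)<1$, a contradiction. Thus $\delta_k<\pi/2$. Applying Lemma 2.3(i) to (3.6), we find

$$1\le\frac{a_k}{\rho(\theta)}\max\{1,q_k\}\,\psi(\delta_k)
=\frac{\max\{a_k,a_{k+1}\}}{\rho(\theta)}\,q_k\,\psi(\delta_k)<q_k\,\psi(\delta_k).$$

By concavity of $\psi$,

$$\log\frac{a_{k+1}}{a_k}<\log\psi(\delta_k)\le\psi(\delta_k)-1\le-c(\delta_k-\theta).$$

Summing over $k$ proves (3.5). The last assertion follows because $a_n/a_0\le2/\sqrt3$. □

**Theorem 3.3.** *Let $j\in\{1,2,3\}$, let $x^*$ be a regular solution, and suppose that* (C$j$) *holds on $\mathbf B(x^*,r)$.*

(i) *If $r\le\rho_j(0)$, the ball contains no cycle.*

(ii) *If $p\ge3$ is odd and $r\le\rho_j(\pi/p)$, the ball contains no cycle of odd period $n\le p$.*

*Proof.* A cycle, repeated indefinitely, is a Newton sequence that does not converge to $x^*$. It therefore falls under the second alternative of Theorem 3.2, which proves (i).

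For (ii), let $x_0,\dots,x_{n-1}$ be such a cycle. Since $x_n=x_0$, inequality (3.5) with $\theta=\pi/p$ shows that the sum of its defects is less than $\pi$. On the other hand, put

$$v_k=(-1)^k\frac{x_k-x^*}{\|x_k-x^*\|}.$$

The angle between $v_k$ and $v_{k+1}$ is $\delta(x_k,x_{k+1})$, and $v_n=-v_0$ because $n$ is odd. By the triangle inequality for angles, the sum of the defects is at least $\pi$. This is a contradiction. □

The last step is the familiar argument that Borsuk graphs have no short odd cycles. Part (i) is a form of the usual convergence theorem, and we claim no novelty for it.

## 4. Optimality of the radii

Our examples have $T=0$ and $x^*=0$. We first replace $L$ by a smooth function that leaves some room for error.

**Lemma 4.1.** *Let $j\in\{1,2\}$, $0\le\theta\le\pi/2$ and $\rho_j(\theta)<s<r_0$. There exist $\kappa\in(0,1)$, a point $u_0\in(0,s)$ with $L(u_0)>0$, and a smooth function $\ell$ with compact support in $(u_0,s)$, such that*

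$$0\le\ell\le\kappa L,\qquad\int_0^s\ell(u)K_j(1,u/s,\theta)\,du=1.\tag{4.1}$$

*Proof.* We have $\Psi_j(s,1,\theta)>1$. Choose $u_0>0$ with $L(u_0)>0$ so that the integral defining $\Psi_j(s,1,\theta)$ still exceeds $1$ when restricted to $(u_0,s)$.

Extend $L$ by zero to the negative axis, and convolve it with mollifiers supported in $(0,\eta)$. The results are smooth, do not exceed $L$, and converge to $L$ almost everywhere as $\eta\to0$. After multiplying by a cutoff, we obtain a smooth $\ell_0$ with $0\le\ell_0\le L$ and compact support in $(u_0,s)$, for which the integral in (4.1) has a value $I>1$. Take $\kappa=1/I$ and $\ell=\kappa\ell_0$. □

We also use the standard logarithmic cutoff. For each $\varepsilon>0$ there is a smooth even function $\chi:\mathbb R\to[0,1]$ such that

$$\chi=1\text{ near }0,\qquad\operatorname{supp}\chi\subset(-\varepsilon,\varepsilon),\qquad|t\chi'(t)|\le\varepsilon.\tag{4.2}$$

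For example, take $\chi(t)=\chi_0(\varepsilon\log(|t|/\varepsilon))$, where $\chi_0=1$ on $(-\infty,-3]$, $\chi_0=0$ on $[-1,\infty)$ and $-1\le\chi_0'\le0$.

For a given angle $\theta$, write $\zeta=-e^{-i\theta}$. We call a pair $(\theta,p)$ *admissible* if either $\theta=0$ and $p$ is even, or $0<\theta\le\pi/2$ and $\zeta$ is a primitive $p$th root of unity. For odd $p\ge3$ the pair $(\pi/p,p)$ is admissible, because $\zeta=e^{2\pi im/p}$ with $m=(p-1)/2$ coprime to $p$.

**Proposition 4.2.** *Let $\dim H\ge2$ and $j\in\{1,2\}$. Let $(\theta,p)$ be admissible and $\rho_j(\theta)<r\le R$. Then there is a $C^\infty$ map $F$, equal to the identity near $0$, that satisfies* (C$j$) *on $\mathbf B(0,r)$ and has an absorbing $p$-cycle in this ball, with $T=0$.*

*If $\theta>0$, all defects of the cycle equal $\theta$. If $j=2$ and $\theta=0$, one can also arrange that $\|F''(x)\|\le L(\|x\|)$ on the ball.*

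*Proof.* Fix $s$ with $\rho_j(\theta)<s<\min\{r,r_0\}$, and take $\kappa,u_0,\ell$ from Lemma 4.1. We shall construct a smooth map $G:E\to E$ that vanishes near $0$, where $E\subset H$ is a subspace identified with $\mathbb R$ or $\mathbb C$. We then set

$$F(x)=x+G(Px),\tag{4.3}$$

where $P$ is the orthogonal projection onto $E$. Thus $0$ is a regular solution and $\beta=1$.

For $z\neq0$, let $DG(z)=G''(z)[z/|z|,\,\cdot\,]$ be the radial derivative of $G'$. If $\|G'(z)\|\le\omega(|z|)$ for $|z|<r$, then $F$ satisfies (C1). If $\|DG(z)\|\le L(|z|)$ for $0<|z|<r$, then $F$ satisfies (C2), because for every unit vector $v\in H$,

$$\Big\|\frac d{du}F'(uv)\Big\|\le\|Pv\|\,L(u\|Pv\|)\le L(u).$$

In either case, let $x,y\in E$ with $|x|<\min\{r,r_0\}$. Then $F'(x)$ is invertible, and $y$ is the Newton iterate of $x$ if and only if

$$y+G(x)+G'(x)(y-x)=0.\tag{4.4}$$

If $G$ is affine near $x$, then so is $F$, and the Newton step is constant near $x$.

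**Case 1: $j=2$ and $\theta>0$.** Take $E=\mathbb C$, and put

$$y=s\zeta=y_1+iy_2,\qquad w(u)=\frac{u-y}{|u-y|}=w_1(u)+iw_2(u).$$

Define real functions $g$ and $h$, vanishing on $(-\infty,u_0]$, by $g''=\ell w_1$ and $h'=\ell w_2$. Consider the two smooth maps

$$G_0(ue^{i\phi})=\zeta g(u)e^{i\phi},\qquad G_1(\xi+i\eta)=\zeta\,[g(\xi)+\eta h(\xi)].$$

They vanish for $|z|\le u_0$ and agree on the positive real axis. The map $G_0$ commutes with rotations, while $G_1$ will supply the required Newton step.

In the orthonormal frame $(e^{i\phi},ie^{i\phi})$, the columns of $DG$ are $\partial_u^2G$ and $\partial_u(u^{-1}\partial_\phi G)$. For $G_0$ they are orthogonal, with lengths $|g''(u)|$ and

$$\Big|\Big(\frac{g(u)}u\Big)'\Big|=\frac1{u^2}\Big|\int_0^utg''(t)\,dt\Big|\le\frac\kappa2L(u).$$

Hence $\|DG_0(z)\|\le\kappa L(|z|)$. On the positive real axis, $DG_1(u)=\zeta\ell(u)\langle w(u),\cdot\,\rangle$, which has norm $\ell(u)$.

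Put $W=G_1-G_0$, which vanishes for $\phi=0$. By smoothness, there is a constant $C$ such that, for $u_0\le u\le r$ and $|\phi|\le\pi/p$,

$$\|DG_1(ue^{i\phi})\|\le\ell(u)+C|\phi|,\qquad|\partial_u(W/u)|\le C|\phi|.\tag{4.5}$$

Choose $\varepsilon<\pi/p$ with $2C\varepsilon\le(1-\kappa)L(u_0)$, and take $\chi$ as in (4.2). Define

$$G=G_0+\chi(\phi)W\quad\text{for }|\phi|\le\pi/p,$$

and extend $G$ to the plane by $G(\zeta z)=\zeta G(z)$. The extension is smooth, since $G=G_0$ near the edges of the sector and $G=0$ for $|z|\le u_0$.

In the sector, $DG$ differs from $(1-\chi)DG_0+\chi DG_1$ only by the term $\chi'(\phi)\,\partial_u(W/u)$ in the second column. By (4.2) and (4.5),

$$\|DG(ue^{i\phi})\|\le\kappa L(u)+2C\varepsilon\le L(u)\quad\text{for }u_0\le u<r.$$

By symmetry the same bound holds in the other sectors, so (C2) holds.

Near the point $s$ we have $G=G_1$. This map is affine there, because $\ell$ vanishes near $s$. Furthermore,

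$$\frac d{du}\big[g(u)+g'(u)(y_1-u)+h(u)y_2\big]=\ell(u)\langle w(u),y-u\rangle=-\ell(u)|u-y|.$$

Since $|u-y|=sK_2(1,u/s,\theta)$, integration and (4.1) give

$$G(s)+G'(s)(y-s)=-\zeta\int_0^s\ell(u)|u-y|\,du=-\zeta s=-y.$$

This is (4.4) with $x=s$. By symmetry, the points $x_k=s\zeta^k$ form an absorbing $p$-cycle, and all its defects equal $\theta$.

**Case 2: $j=2$, $\theta=0$ and $p=2m$.** Take $E=\mathbb R$, and put

$$f_0(u)=u-\int_0^u(u-t)\ell(t)\,dt,\qquad d=f_0'(s).$$

By (4.1),

$$0<d=\frac1s\int_0^st\ell(t)\,dt\le\frac{sL(s)}2,\qquad f_0(s)=2sd.$$

Thus $f_0(u)=d(u+s)$ near $s$.

Let $a_k=s+2^k\varepsilon$ for $0\le k<m$, with $\varepsilon>0$ so small that $a_{m-1}<\min\{r,r_0,7s/6\}$. Put $a_m=a_0$, and prescribe

$$n_\pm(s)=s,\qquad n_+(a_k)=a_k,\qquad n_-(a_k)=a_{k+1}\quad(0\le k<m).$$

The piecewise linear interpolants of these data have slopes of absolute value at most $2$. We can therefore choose smooth interpolants $n_\pm:[s,\infty)\to[s,\infty)$ with $|n_\pm'|\le3$ that are constant near each node and on $[a_{m-1},\infty)$.

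Define $f_\pm=f_0$ on $[0,s]$, and

$$f_\pm(u)=2sd\,\exp\int_s^u\frac{dt}{t+n_\pm(t)}\quad\text{for }u\ge s.$$

These functions are smooth, since the last expression equals $d(u+s)$ near $s$. For $u\ge s$ we have $f_\pm'>0$ and

$$u-\frac{f_\pm(u)}{f_\pm'(u)}=-n_\pm(u),\qquad\frac{f_\pm''(u)}{f_\pm'(u)}=-\frac{n_\pm'(u)}{u+n_\pm(u)}.\tag{4.6}$$

The last quotient is bounded in absolute value by $3/(2s)$, and it vanishes for $u\ge7s/6$. Hence $f_\pm'\le e^{1/4}d$ on $[s,\infty)$, and

$$|f_\pm''(u)|\le\tfrac34e^{1/4}L(s)\le L(s)\quad\text{for }u\ge s.$$

Set $G(u)=f_+(u)-u$ and $G(-u)=u-f_-(u)$ for $u\ge0$. Then $G$ vanishes near $0$ and $|G''(z)|\le L(|z|)$ for $|z|<r$. Consequently $\|F''(x)\|\le L(\|x\|)$, and (C2) holds. By (4.6),

$$a_0,\ -a_0,\ a_1,\ -a_1,\ \dots,\ a_{m-1},\ -a_{m-1}$$

is a $p$-cycle, and $G$ is affine near each of its points.

**Case 3: $j=1$.** Take $E=\mathbb C$. Define $g$ by $g''=\ell$ and $g(0)=g'(0)=0$, and put $G_0(ue^{i\phi})=-\zeta g(u)e^{i\phi}$. Then

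$$\|G_0'(ue^{i\phi})\|=\max\{g'(u),g(u)/u\}\le\kappa\omega(u).$$

Equation (4.1) reads $|1-\zeta|g'(s)+g(s)/s=1$. Therefore, for $|x|=s$ and $y=\zeta x$,

$$\frac{|y+G_0(x)|}{|y-x|}=g'(s)<\omega(s).\tag{4.7}$$

If $\theta>0$, take $x_k=s\zeta^k$. If $\theta=0$, take $p$ distinct points $x_k$ on the circle $|z|=s$, with $x_k$ close to $(-1)^ks$. In both cases let $x_p=x_0$, and define real linear maps

$$M_k=-\big(x_{k+1}+G_0(x_k)\big)\,\frac{\langle x_{k+1}-x_k,\,\cdot\,\rangle}{|x_{k+1}-x_k|^2}.$$

By (4.7), and by continuity when $\theta=0$, we have $\|M_k\|<\omega(s)$. Put $A_k(z)=G_0(x_k)+M_k(z-x_k)$ and

$$G(z)=G_0(z)+\sum_{k=0}^{p-1}\chi(|z-x_k|)\,\big(A_k(z)-G_0(z)\big).$$

For small $\varepsilon$, the discs $|z-x_k|\le\varepsilon$ are disjoint and lie in $0<|z|<r$. Outside them $G=G_0$. On the $k$th disc, $|A_k(z)-G_0(z)|\le C|z-x_k|$ with $C$ independent of $\varepsilon$. By (4.2),

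$$\|G'(z)\|\le\max\{\kappa\omega(|z|),\|M_k\|\}+C\varepsilon$$

on that disc. Since $\omega$ is continuous and $\omega(s)>0$, the right side is at most $\omega(|z|)$ for small $\varepsilon$. Thus (C1) holds. Near $x_k$ we have $G=A_k$, and (4.4) holds for the pair $(x_k,x_{k+1})$ by the choice of $M_k$. □

Theorem 3.3, Proposition 4.2 and Lemma 2.4 together give the main result.

**Theorem 4.3.** *Let $\dim H\ge2$, $j\in\{1,2\}$ and $p\ge2$. Then*

$$\mathcal R_j(p)=\begin{cases}\rho_j(0)&\text{if $p$ is even},\\[2pt] \rho_j(\pi/p)&\text{if $p$ is odd}.\end{cases}$$

*For every $r$ with $\mathcal R_j(p)<r\le R$, there is a smooth problem with $T=0$ that satisfies* (C$j$) *on $\mathbf B(x^*,r)$ and has an absorbing $p$-cycle there. Moreover,*

$$\mathcal R_j(2)=\mathcal R_j(4)=\cdots<\cdots<\mathcal R_j(7)<\mathcal R_j(5)<\mathcal R_j(3)<r_0,$$

*and the radii for odd $p$ tend to $\rho_j(0)$ as $p\to\infty$.*

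**Remark 4.4.** A $1$-cycle is a second solution of (1.1). Since $K_1(1,t,\pi)=K_2(1,t,\pi)=1-t$, the equation for odd periods becomes at $p=1$ the equation for $\hat r$ in (1.3). So the uniqueness radius of [10, 11], when it exists, is the first member of the same family.

**Remark 4.5.** For $j\in\{1,2\}$ and $\dim H\ge2$, the radius in Theorem 3.2 is also optimal. If $r>\rho_j(\theta)$, continuity of $\Psi_j$ gives a rational multiple $\theta'$ of $\pi$ with $\theta<\theta'<\pi/2$ and $\rho_j(\theta')<r$. Proposition 4.2 then provides a cycle whose average defect is $\theta'$.

## 5. Applications

### 5.1. The classical Lipschitz condition

Let $L>0$ be constant. Evaluating (2.3) makes Theorem 4.3 explicit.

**Corollary 5.1.** *Let $\dim H\ge2$ and $p\ge2$. Put $\theta=\pi/p$ if $p$ is odd, and $\theta=0$ if $p$ is even. Then*

$$\mathcal R_1(p)=\frac2{L\,(1+4\cos\frac\theta2)},$$

$$\mathcal R_2(p)=\frac2{L\,\big[4\cos^3\frac\theta2-\cos\theta+\sin^2\theta\,\log(1+\sec\frac\theta2)\big]}.$$

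The maps constructed for odd periods in Section 4 need not satisfy (C3), so that condition requires different examples.

**Theorem 5.2.** *Let $\dim H\ge2$. Then $\mathcal R_3(p)=2/(3L)$ for every even $p$, and*

$$\mathcal R_3(3)=\frac2{\sqrt7\,L}.$$

*A $3$-cycle on the sphere of this radius occurs with $T=0$ and $F$ the gradient of a cubic polynomial. For odd $p\ge5$ and $\theta=\pi/p$,*

$$\frac2{L\sqrt{5+4\cos\theta}}\le\mathcal R_3(p)\le\frac2{L\sqrt{5+4\cos\theta-3\sin^2\theta}}.\tag{5.1}$$

*Proof.* Equation (2.3) gives $\rho_3(\theta)=2/(L\sqrt{5+4\cos\theta})$, so all the lower bounds follow from Theorem 3.3. For even $p$, the upper bound follows from the last assertion of Proposition 4.2.

For $p=3$, let

$$\zeta=e^{2\pi i/3},\qquad s=\frac2{\sqrt7L},\qquad\lambda=\frac{2\zeta}{s(1-2\bar\zeta)},\qquad G(z)=\frac\lambda2\bar z^2.$$

Since $|1-2\bar\zeta|=\sqrt7$, we have $|\lambda|=L$. As $G'(z)v=\lambda\bar z\bar v$, the map (4.3) satisfies (C3). Also $s<1/L=r_0$, $G(\zeta z)=\zeta G(z)$, and

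$$s\zeta+G(s)+G'(s)(s\zeta-s)=s\zeta-\tfrac12\lambda s^2(1-2\bar\zeta)=0.$$

Hence $s,s\zeta,s\zeta^2$ is a $3$-cycle. The map $F$ is the gradient of $\frac12\|x\|^2+\frac16\operatorname{Re}(\bar\lambda z^3)$, where $z=Px$.

For odd $p\ge5$, let $Q(z)=\frac12|z|z$. For $v=v_1+iv_2$,

$$|Q''(1)[v,v]|=\big|v_1^2+\tfrac12v_2^2+iv_1v_2\big|\le|v|^2.$$

By polarization, homogeneity and rotational symmetry, $\|Q''(z)\|\le1$ for $z\ne0$. Since $Q$ is $C^1$, its derivative is $1$-Lipschitz. Let $s$ be the right side of (5.1), so that $s<1/L$, and put

$$\zeta=-e^{-i\theta},\qquad\mu=1+2\cos\theta-i\sin\theta,\qquad G=\frac{2\zeta}{s\mu}\,Q.$$

We have $|\mu|^2=5+4\cos\theta-3\sin^2\theta$. So the coefficient of $Q$ has modulus $L$, and (4.3) satisfies (C3). Finally,

$$Q(s)+Q'(s)(s\zeta-s)=-\tfrac12s^2\mu,$$

which gives (4.4) for the pair $(s,s\zeta)$. By rotational symmetry, the points $s\zeta^k$ form a $p$-cycle. □

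By (5.1), $\mathcal R_3(p)-2/(3L)$ has exact order $p^{-2}$ along the odd integers. We have not determined $\mathcal R_3(p)$ exactly for odd $p\ge5$. The table lists $L\,\mathcal R_j(p)$ to three decimals, with the known uniqueness radius in the last column.

| Condition | $p$ even | $p=7$ | $p=5$ | $p=3$ | $p=1$ |
|---|---|---|---|---|---|
| (C1) | 0.400 | 0.408 | 0.416 | 0.448 | 2 |
| (C2) | 0.667 | 0.681 | 0.694 | 0.748 | 2 |
| (C3) | 0.667 | in [0.681, 0.706] | in [0.696, 0.746] | 0.756 | 2 |

### 5.2. The γ-condition

Let $\gamma>0$ and $r\le1/\gamma$. Following [10], a $C^2$ map $F$ satisfies the *γ-condition* on $\mathbf B(x^*,r)$ if

$$\beta\|F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x^*\|)^3}\quad\text{for each }x\in\mathbf B(x^*,r).$$

Integration along rays gives (C2) with $L(u)=2\gamma/(1-\gamma u)^3$. For this function, $\rho_2(0)=(5-\sqrt{17})/(4\gamma)$. Theorem 3.3 and the last assertion of Proposition 4.2 yield the following.

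**Corollary 5.3.** (i) *Let $p\ge3$ be odd, and let $t_p\in(0,1)$ be the root of*

$$\int_0^1\frac{2t_p\,|1+te^{i\pi/p}|}{(1-t_pt)^3}\,dt=1.$$

*If $x^*$ is regular and the γ-condition holds on $\mathbf B(x^*,r)$ with $r\le t_p/\gamma$, then this ball contains no cycle of odd period at most $p$.*

(ii) *Let $\dim H\ge2$, let $p$ be even, and let $(5-\sqrt{17})/(4\gamma)<r\le1/\gamma$. Then some smooth problem with a regular solution $x^*$ satisfies the γ-condition on $\mathbf B(x^*,r)$ and has an absorbing $p$-cycle there.*

We do not claim that the radius in (i) is optimal under the γ-condition.

### 5.3. The role of the space

The first proposition shows that the assumption $\dim H\ge2$ in Theorem 4.3 cannot be dropped.

**Proposition 5.4.** *Let $H=\mathbb R$, let $x^*$ be regular, and suppose that* (C2) *holds on $\mathbf B(x^*,r)$ with $r\le r_0$. Then this ball contains no cycle of odd period.*

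*Proof.* By (1.3), $\omega(\bar r)\ge1/2$. Since $\omega(t)/t$ is nondecreasing, $r_0\le2\bar r$.

An odd cycle has two consecutive points on the same side of $x^*$. Let $a$ and $b$ be their distances from $x^*$. As in the proof of Theorem 3.2, both are at least $\bar r$. Hence $a<2b$, and (3.4) gives

$$b\le\int_0^aL(u)|u-b|\,du\le b\,\omega(a)<b,$$

a contradiction. □

The second proposition shows that the gap between odd and even periods does not persist in general Banach spaces.

**Proposition 5.5.** *Let $p\ge3$ and $L>0$, and give $\mathbb R^p$ the $\ell_1$ norm. There is a quadratic map $F$ with $F(0)=0$, $F'(0)=I$ and $L$-Lipschitz derivative, for which Newton's method for $F(x)=0$ has a $p$-cycle on the sphere of radius $2/(3L)$.*

*Proof.* Index the standard basis modulo $p$. Define a symmetric bilinear map $B$ by

$$B(e_k,e_k)=e_{k+1},\qquad B(e_k,e_{k+1})=-e_{k+1},$$

and let it vanish on all other pairs of basis vectors. Then $\|B(x,y)\|_1\le\|x\|_1\|y\|_1$, so $F(x)=x+\frac L2B(x,x)$ has an $L$-Lipschitz derivative.

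Let $s=2/(3L)$ and $x_k=se_k$. The operator $F'(x_k)$ is invertible because $Ls<1$, and

$$F(x_k)+F'(x_k)(x_{k+1}-x_k)=s\big(1-\tfrac32Ls\big)e_{k+1}=0.\qquad\square$$
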